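# Near-Tight Treedepth Bounds on Convex Coverage Sets of Bounded-Degree Coordination Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of agents that must plan before the weights of its objectives are known needs a *convex coverage set* (CCS), which offers an optimal joint action for every weighting. The size of this set limits every exact method. This paper bounds how large it can be on a given coordination graph. We fix a graph of treedepth $k$ and let the number $q$ of actions per agent grow. With two objectives, the CCS has $O(q^k)$ elements. We prove that *every* graph of bounded degree admits payoffs for which it has $\Omega(q^{k/\operatorname{polylog}k})$ elements. On every forest, the exponent is exactly $k$. On graphs of arbitrary degree, it is at least $\sqrt{k}/\operatorname{polylog}k$. These lower bounds need no complexity assumptions. They rest on a new structure theorem for treedepth that loses only a factor $O(\log^2k)$, combined with fast polynomial multiplication and linear network coding.

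**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: multi-agent systems; G.2.2 [Graph Theory]

**General Terms:** Theory

**Keywords:** Multiple objectives, coordination graphs, treedepth, parametric optimization

## 1. INTRODUCTION

A coordination graph describes a team whose payoff is a sum of terms, each involving only a few agents. With one objective, the benefit of this structure is well understood. On a fixed graph of induced width $w$, *variable elimination* (VE) finds an optimal joint action in time $O(q^{w+1})$, where $q$ is the number of actions per agent.

With several objectives and unknown linear weights, the team needs a whole *convex coverage set* (CCS). Roijers, Whiteson and Oliehoek [21] compute it with *variable elimination linear support* (VELS), which runs VE at a sequence of weights. They bound the number of runs in terms of the size of the CCS, and leave that size as a parameter. This leaves a basic question open: given the graph, how large can the CCS be?

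Work on parametric optimization answers this question for special shapes. On a chain of $n$ agents, the worst case is $q^{\Theta(\log n)}$ for large $q$ [3, 9, 18], although the induced width is one. On a complete graph, every joint action can be needed [10]. In both cases the exponent has the order of the *treedepth*, the least depth of a pseudo tree. However, the two constructions work for different reasons, and most graphs resemble neither shape.

This paper shows that treedepth gives the answer on every graph of bounded degree, up to a polylogarithmic factor in the exponent. Fix a graph with treedepth $k\ge2$ and maximum degree $\Delta$, and let $q$ grow. For two objectives, we prove that the exponent of $q$ in the worst-case size of the CCS lies between

$$\Omega\!\left(\frac{k}{(\Delta+\log^5k)\log^2k}\right)\quad\text{and}\quad k.$$

On forests, the exponent is exactly $k$. Whatever the degree, it is at least $k/(w+1)$ and at least $\sqrt k/\operatorname{polylog}k$. With $d$ objectives, the lower bounds persist and the exponent is at most $dk$.

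Treedepth is also the exponent of AND/OR tree search, which stores no intermediate results [5]. On a bounded-degree graph, a second objective can therefore remove all but a polylogarithmic factor of the advantage that VE has in the exponent.

To prove the lower bound, we make the agents decode many digits of the weight, although each agent can hold only a few. We first describe this mechanism abstractly, as a *reader*. We then implement it on a structure that we call a *tower*. Finally, we show that every graph contains a tower nearly as large as its treedepth.

## 2. BACKGROUND

This section fixes notation and states the published results that we use. Logarithms have base two, and "disjoint" means vertex-disjoint.

### 2.1 MO-CoGs

A *multi-objective coordination graph* (MO-CoG) on an $n$-vertex graph $G$ has one agent per vertex, each with at most $q$ actions. The payoff of a joint action $\mathbf a$ is $\mathbf u(\mathbf a)=\sum_e\mathbf u^e(\mathbf a_e)\in\mathbb R^d$, where each scope $e$ is a clique of $G$. Our lower bounds use only scopes of size one and two.

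For $\mathbf w$ in the weight simplex, let $u^*(\mathbf w)=\max_{\mathbf a}\mathbf w\cdot\mathbf u(\mathbf a)$. We take the CCS to be the smallest set of payoff vectors that attains $u^*$ everywhere. It consists of the vectors that are the only optimal vector for some $\mathbf w$, and its size is the number of linear pieces of $u^*$. The definition in [21] also keeps tied vectors, so our lower bounds apply to it as well.

We write $K_d(G,q)$ for the largest size of the CCS over all such MO-CoGs. Repeating an objective shows that $K_d\ge K_2$ for $d\ge2$. In bounds on functions of $q$, hidden constants may depend on $G$ and $d$. All other hidden constants are absolute.

### 2.2 Treedepth

A *pseudo tree* of $G$ is a rooted forest on its vertices in which every edge of $G$ joins an ancestor to a descendant. The *treedepth* $\operatorname{td}(G)$ is the least depth, counted in vertices, of a pseudo tree.

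Treedepth is monotone under subgraphs and equals its maximum over the components. Deleting a vertex lowers it by at most one, and every connected graph has a vertex whose deletion does lower it. We write $w$ for the least induced width of $G$, i.e., its treewidth. It satisfies $w+1\le\operatorname{td}(G)$.

### 2.3 Tools

Besides the theorems of Menger and Helly, we use three results. The first is fast bilinear multiplication of polynomials.

**FACT 1** [2]. *There is a circuit of $O(s\log^22s)$ additions and subtractions that computes $O(s\log^22s)$ pairs of linear forms $f_r,f'_r$ in $z_1,\dots,z_s$, such that every coefficient of the polynomial $(\sum_iz_i\zeta^{i-1})^2$ in $\zeta$ is a rational linear combination of the products $f_rf'_r$.*

A vertex set $W$ is *well-linked* in a graph $H$ if any two disjoint subsets $U,U'\subseteq W$ of equal size are joined by $|U|$ disjoint paths in $H$. Subsets of well-linked sets are well-linked.

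**FACT 2** [12, 15, 19]. *Let $W$ be well-linked in $H$, with $|W|=s$ a power of two. Take a list of pairs from $W$ in which each vertex occurs at most $D$ times. Then the pairs can be joined by paths in $H$ so that each vertex lies on $O(D\log^32s)$ paths.*

This combines three standard steps. The cut-matching game [12] builds a graph of constant edge expansion on $W$ from $O(\log^22s)$ matchings, each realized by disjoint paths in $H$. The flow-cut theorem [15] routes the pairs fractionally in that graph with edge congestion $O(D\log2s)$. Randomized rounding [19] makes the routing integral within the same bound.

**FACT 3** (Mader; see [6, Theorem 1.4.3]). *For every positive integer $r$, a graph of average degree at least $4r$ has an $(r+1)$-connected subgraph.*

## 3. READERS FOR MO-COGS

In this section, we construct two-objective MO-CoGs whose optimal joint action spells out the leading digits of the weight. We start with an abstract scheme and then give two implementations.

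### 3.1 Readers

With weights $(1-\lambda,\lambda)$, minimizing $Z^2-2\lambda Z$ selects the available number $Z$ nearest to $\lambda$. If $Z$ has many digits, then $Z^2$ couples all of them. A reader obtains these couplings from local terms by decoding the more significant digits again in many places. Repeated decoding at separated scales goes back to the constructions for chains [3, 18].

*Definition 1.* An $(s,h,c)$-*reader* on $G$ has finitely many *blocks* and *registers*.

- A block $x$ has a level $\ell(x)\in\{1,\dots,h\}$ and $s$ variables $z_{x,1},\dots,z_{x,s}$, its *digits*. Every level occurs.
- A register is a linear form in the digits, with integer coefficients. It is stored on a connected set of agents, each of which holds a copy of its value. No agent stores more than $c$ registers.

An expression is *local* if it involves only copies held by one agent or by two adjacent agents. For an integer $B\ge2$, let $Z_x=\sum_iz_{x,i}B^{i-1}$. We require the following.

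**(R1)** Some system of local linear equations has as its solutions exactly the values of the copies that arise from values of the digits. On these solutions, each digit equals a local linear expression.

**(R2)** On these solutions, for every $B$, each $Z_x^2$ is a sum of local expressions. Each block with $\ell(x)<h$ has a register $y_x$, its *probe*, such that $y_xZ_x$ is also such a sum.

**(R3)** For all $i<j$, each digit of level $j$ is a rational linear combination of probes of level $i$ and digits of levels below $j$.

**LEMMA 1.** *If $G$ has an $(s,h,c)$-reader, then $K_2(G,q)=\Omega(q^{sh/c})$.*

PROOF. When the digits lie in $\{0,\dots,B-1\}$, all registers have absolute value at most $C_0B$, where $C_0$ depends only on the reader. An agent's action assigns an integer in this range to each of its copies. We can thus take $B=\Theta(q^{1/c})$.

Call a joint action *valid* if it satisfies the equations in (R1) and all its digits lie in $\{0,\dots,B-1\}$. These are local conditions. With $E=B^s$, valid joint actions correspond bijectively to independent choices of $Z_x\in\{0,\dots,E-1\}$ for all blocks.

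Let $\ell(x)=j>i$. By (R3), there are coefficients $\mu_{xx'}$ such that $Z_x-\sum_{\ell(x')=i}\mu_{xx'}y_{x'}$ depends only on digits of levels below $j$. Define

$$T_{x,i}=\sum_{\ell(x')=i}\mu_{xx'}\,y_{x'}Z_{x'},$$

$$\varphi_j(\mathbf a,\lambda)=\sum_{\ell(x)=j}\Big(E^{-2j}Z_x^2-2\lambda E^{-j}Z_x+2\sum_{i<j}E^{-i-j}\,T_{x,i}\Big).$$

By (R1) and (R2), $\varphi_j$ is a sum of local terms that are affine in $\lambda$.

Choose integers $0\le\xi_j\le(E-1)/4$ for $j=1,\dots,h$, and set $\lambda=\sum_j\xi_jE^{-j}\in[0,1]$. Fix $j$ and consider the valid joint actions that have $Z_x=\xi_{\ell(x)}$ at all levels below $j$. On this set, $T_{x,i}=\xi_iZ_x+\text{const}$ whenever $\ell(x)=j$. Hence

$$\varphi_j=E^{-2j}\sum_{\ell(x)=j}(Z_x-\xi_j-\theta)^2+\text{const},\qquad\theta=\sum_{i>j}\xi_iE^{j-i}\in[0,\tfrac14].$$

This is minimal exactly when every block of level $j$ equals $\xi_j$. By induction, the only valid joint action that minimizes $(\varphi_1,\dots,\varphi_h)$ lexicographically is the one with $Z_x=\xi_{\ell(x)}$ for all $x$. Call it $\mathbf a(\xi)$.

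There are finitely many joint actions and choices of $\xi$. For a sufficiently small $\eta>0$, each $\mathbf a(\xi)$ is therefore the only valid minimizer of $\varphi=\sum_j\eta^j\varphi_j$ at its $\lambda$. Add to $\varphi$ a large penalty for each violated local condition, so that $\mathbf a(\xi)$ becomes the only minimizer overall.

Finally, let $\mathbf u(\mathbf a)=-(\varphi(\mathbf a,0),\varphi(\mathbf a,1))$. Its scalarization at $(1-\lambda,\lambda)$ is $-\varphi(\mathbf a,\lambda)$. The joint actions $\mathbf a(\xi)$ are distinct and each is uniquely optimal at some weight, so their payoffs are distinct members of the CCS. There are at least $(E/4)^h=\Omega(q^{sh/c})$ of them. □

### 3.2 Readers from Repeated Splitting

The first implementation decodes one digit per level. Every connected graph has *rank* at least 1. It has rank at least $j+1$ if it contains two disjoint connected subgraphs of rank at least $j$. The same recursion generates the acyclic obstructions to treedepth [7]. Rank is at most treedepth, because deleting a vertex leaves one of the two subgraphs intact.

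**LEMMA 2.** *If $G$ has a connected subgraph of rank at least $h$, then it has a $(1,h,1)$-reader.*

PROOF. Two disjoint connected subgraphs of a connected graph can be grown until they partition its vertices. We call the given subgraph an $h$-part, and recursively split every $(j+1)$-part into two connected $j$-parts of rank at least $j$. Each 1-part stores one register. Write $y(v)$ for the register stored at $v$.

For each split into two $j$-parts, choose an edge $e=uv$ between them. It is a block of level $j$, with digit $y(v)-y(u)$ and probe $y_e=y(u)$. Add one block of level $h$, whose digit is $y(r)$ for a fixed vertex $r$.

The chosen edges form a tree on the 1-parts, so registers and digits determine each other by integer linear maps. Thus (R1) needs only the equality of copies, and (R2) is immediate.

Within a $j$-part, any two registers differ by a combination of digits of levels below $j$. Such a part also contains a chosen edge of every level $i<j$. For an edge $uv$ of level $j$, take edges $f$ and $f'$ of level $i$ in the $j$-parts of $u$ and $v$. The digit of $uv$ then equals $y_{f'}-y_f$ plus a combination of digits of levels below $j$. Likewise, $y(r)$ equals any probe plus a combination of digits of levels below $h$. This proves (R3). □

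### 3.3 Readers from Towers

Rank is at most $1+\log n$, so it can be far below treedepth. To close the gap, we decode $s$ digits per level.

*Definition 2.* Let $S$ be connected and let $s$ be a power of two. An $s$-*tower of height* $h\ge1$ in $S$ has a connected subgraph $H$, its *core*, and $s$ distinct *ports* $p_1,\dots,p_s$ that are well-linked in $H$. For all $1\le i\le s$ and $1\le j<h$, it also has

- a connected subgraph $S_{ij}$, with an $s$-tower of height $j$ in it, and
- a path $P_{ij}$ in $S$ from $p_i$ to the core of that tower.

We require the following.

**(T1)** The subgraphs $H$ and $S_{ij}$ are pairwise disjoint.

**(T2)** $P_{ij}$ avoids $S_{i'j'}$ whenever $j'>j$.

**(T3)** For each $j$, no vertex lies on more than three of $P_{1j},\dots,P_{sj}$.

**LEMMA 3.** *If $S$ contains a tower of height $h$, then $S$ has rank at least $h$.*

PROOF. Let $h\ge2$. The union of $H$ and all $S_{ij}$ and $P_{ij}$ with $j\le h-2$ is connected and contains a tower of height $h-1$. It is disjoint from $S_{1,h-1}$, which contains another. The claim follows by induction. □

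Paths may run through lower towers, so one vertex can lie on paths from every level. Giving each path its own register would cost a factor $h$ and cancel the benefit of the height. Instead, we let all paths share the same registers, using the generic linear codes of Koetter and Médard [13]. Computing in registers that already hold other data is also the idea behind [1]. Embedding a sparse system into a well-linked set follows Marx [16].

**LEMMA 4.** *If $G$ has maximum degree $\Delta$ and contains an $s$-tower of height $h$, then it has an $(s,h,c)$-reader with $c=O(\Delta+\log^52s)$. If $h=1$, then $c=O(\log^52s)$.*

PROOF. We use one block for the tower and one for each tower nested in it, at any depth. The level of a block is the height of its tower. By (T1), the cores $H_x$ of all blocks are pairwise disjoint. The digit $z_{x,i}$ is a register stored at the $i$-th port of $x$.

*Squares.* For each block, take the circuit of Fact 1. Add a node for each product $f_rf'_r$, and insert copy gates to bound the fan-out. Place the inputs at their ports and distribute the other nodes evenly over the ports. Each port is then an end of $O(\log^22s)$ wires.

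By Fact 2, the wires can be routed in $H_x$ with $O(\log^52s)$ wires through any vertex. Store the value of each wire along its route. The gate equations and the products are now local. Setting $\zeta=B$ in Fact 1 expresses $Z_x^2$ as a sum of local terms. For $h=1$, this completes the reader.

*Disjoint paths for one level.* Fix $j<h$, and collect the paths $P_{ij}$ of all blocks of level above $j$. They match the digits of levels above $j$ bijectively to the blocks of level $j$.

Paths collected from different blocks are disjoint. If neither tower is nested in the other, this follows from (T1). Otherwise, the inner tower lies in some $S_{i'j'}$ of the outer one with $j'>j$, and (T2) applies. By (T3), each vertex therefore lies on at most three collected paths.

Form a directed network with three nodes for each vertex of $G$, and arcs in both directions between the nodes of adjacent vertices. Add a source for each digit, with arcs to the three nodes of its port. For each $j$ separately, the collected paths lift to node-disjoint paths from the sources of levels above $j$. Let $o_x$ be the last node of the path that leads to block $x$. It belongs to a vertex of $H_x$.

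*One code for all levels.* Give every arc a variable weight. Each source carries its digit, and every other node must carry the weighted sum of the values at its in-neighbors. These equations have the form $\mathbf y=A\mathbf y+A'\mathbf z$, with solution $\mathbf y=(I-A)^{-1}A'\mathbf z$.

Let $\Gamma_j$ be the square submatrix of $(I-A)^{-1}A'$ whose rows are the nodes $o_x$ with $\ell(x)=j$ and whose columns are the digits of levels above $j$. Suppose that we give weight one to the arcs of the lifted paths for $j$, and weight zero to all other arcs. Then $A$ is nilpotent and $\Gamma_j$ is a permutation matrix. Hence $\det(I-A)$ and all the $\det\Gamma_j$ are nonzero rational functions of the weights. Fix integer weights at which none of them vanishes.

After multiplication by a common denominator, the node values are integer linear forms in the digits. We make them registers, each stored at its vertex and at that vertex's neighbors. The network equations are then local and have a unique solution for each $\mathbf z$. Together with the gate equations and the equality of copies, they give (R1).

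The probe $y_x$ is the register of $o_x$, which we also store throughout $H_x$. Each product $y_xz_{x,i}$ is then local, which gives (R2). Inverting $\Gamma_j$ expresses every digit of level above $j$ through probes of level $j$ and digits of levels at most $j$. This gives (R3).

The network and the probes add at most $3(\Delta+1)+1$ registers per agent. □

## 4. ANALYSIS

We now prove that large towers always exist, derive the bounds on the CCS, and relate them to earlier results.

### 4.1 Existence of Towers

**THEOREM 1.** *Every graph of treedepth $k$ contains an $s$-tower of height $h$ with $s\le k$ and $sh=\Omega(k/\log^22k)$.*

This theorem needs no bound on the degree. Throughout this subsection, all graphs are subgraphs of the given graph. Let $N=2^m$ be the least power of two with $N\ge18k^2$, and let $M=8m+1=O(\log2k)$.

*Definition 3.* The *gap* of a connected graph $S$ is the least integer $g\ge1$ such that $S$ has two disjoint connected subgraphs of treedepth at least $\operatorname{td}(S)-g$. A single vertex has gap 1. We call $S$ *stable* if all its connected subgraphs of treedepth at least $\operatorname{td}(S)-Mg$ have gap at most $2g$.

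The gap is at most $\operatorname{td}(S)$. If $g\ge2$, the connected subgraphs of treedepth greater than $\operatorname{td}(S)-g$ pairwise intersect. For every vertex set $X$ with $|X|<g$, exactly one component of $S-X$ therefore has treedepth greater than $\operatorname{td}(S)-g$. We call it $\beta(X)$. Any two of these components intersect, and $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$.

We obtain ports from a standard property of brambles (cf. [20]).

**LEMMA 5.** *Let $W$ be a smallest vertex set that meets every member of a family of pairwise intersecting connected subgraphs of $H$. Then $W$ is well-linked in $H$.*

PROOF. Otherwise, Menger's theorem gives disjoint $U,U'\subseteq W$ of equal size that are separated by a set $X$ with $|X|<|U|$. All members that avoid $X$ lie in one component of $H-X$. That component misses $U$ or $U'$, say $U$. Then $(W\setminus U)\cup X$ is a smaller set that meets every member. □

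The next lemma supplies one level of a tower. The main difficulty is to find a core that is disjoint from the subgraphs needed for the lower levels, yet well connected to them.

**LEMMA 6.** *Let $S$ be stable, with gap $g$ and treedepth $\tau>Mg$. For some integer $t$ with $g/7\le t\le g$, the graph $S$ contains*

- *pairwise disjoint connected subgraphs $H,R_1,\dots,R_t$,*
- *vertices $p_1,\dots,p_t$ that are well-linked in $H$, and*
- *pairwise disjoint paths $Q_i$ from $p_i$ to $R_i$,*

*such that each $R_i$ contains $N$ disjoint connected subgraphs of treedepth at least $\tau-Mg$.*

PROOF. Call a connected subgraph $r$-*deep* if its treedepth is at least $\tau-g-2gmr$. An $r$-deep subgraph is also $(r+1)$-deep, and 4-deep means treedepth at least $\tau-Mg$. Splitting in two $m$ times, using stability each time, gives:

$(*)$ For $0\le r\le3$, every $r$-deep subgraph contains $N$ disjoint $(r+1)$-deep subgraphs.

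If $g<4$, take $t=1$ and two disjoint 1-deep subgraphs. Let $H$ be a vertex of the first, let $R_1$ be the second, and join them by a path.

Now let $g\ge4$ and $t=\lfloor g/4\rfloor$. We will find a connected subgraph $H$, a family $\mathcal B$ of pairwise intersecting connected subgraphs of $H$, and a family $\mathcal F$ of disjoint 3-deep subgraphs that avoid $H$. For every $X$ with $|X|<t$, they will satisfy:

(i) some member of $\mathcal B$ lies in $\beta(X)$;

(ii) at least $t-|X|$ members of $\mathcal F$ meet $\beta(X)$.

*These conditions suffice.* Let $W$ be a smallest set that meets all members of $\mathcal B$. By Lemma 5, it is well-linked in $H$. For each $R\in\mathcal F$, add a new vertex adjacent to all vertices of $R$.

Suppose that fewer than $t$ vertices separate $W$ from the new vertices, and let $X$ be the part of this separator in $S$. By (i), $\beta(X)$ contains a vertex of $W$. The separator must thus contain the new vertex of every $R$ that meets $\beta(X)$. By (ii), its size is at least $t$, a contradiction. Menger's theorem now gives $t$ disjoint paths from $W$ to distinct members of $\mathcal F$, and $(*)$ gives the required subgraphs inside those members.

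*Finding $H$, $\mathcal B$ and $\mathcal F$.* For $|Y|\le3t$, let $\nu(Y)$ be the largest number of disjoint 3-deep subgraphs of $S$ that avoid $\beta(Y)$. Among these sets $Y$, choose one that maximizes $\nu(Y)-|Y|$.

*Case 1: $|Y|\ge t$.* Let $H=\beta(Y)$, let $\mathcal B=\{\beta(Y\cup X):|X|<t\}$, and let $\mathcal F$ be a family that attains $\nu(Y)$. The members of $\mathcal B$ are defined because $|Y\cup X|<4t\le g$, and (i) holds.

At most $\nu(X)\le\nu(Y)-|Y|+|X|$ members of $\mathcal F$ avoid $\beta(X)$. Hence at least $|Y|-|X|$ members meet it, which proves (ii).

*Case 2: $|Y|<t$.* We first show:

$(**)$ Every 2-deep subgraph of $\beta(Y)$ meets $\beta(X)$ whenever $|X|\le2t$.

Suppose that one does not. By $(*)$, it contains $N$ disjoint 3-deep subgraphs. These avoid $\beta(Y\cup X)$ and are disjoint from the subgraphs counted by $\nu(Y)$. Thus $\nu(Y\cup X)\ge\nu(Y)+N$. Since $N>2t$, this contradicts the choice of $Y$.

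The graph $\beta(Y)$ is 0-deep, so it contains disjoint 1-deep subgraphs $D_1,\dots,D_N$. Call a triple $(a,b,e)$ of distinct indices *good* if no set of fewer than $t$ vertices meets all paths from $D_b$ to $D_e$ in $S-D_a$.

At least one of $(a,b,e)$ and $(b,a,e)$ is good. Otherwise, let $X$ be the union of the two separating sets. By $(**)$, the graph $S-X$ contains a path from $D_e$ to $D_a$. Stopping this path at its first vertex in $D_a\cup D_b$ contradicts one of the two separations.

Hence at least half of all triples are good. For some $a$, the graph on the other $N-1$ indices whose edges are the pairs $\{b,e\}$ with $(a,b,e)$ good has average degree at least $(N-2)/2\ge8t$. By Fact 3, it has a $(2t+1)$-connected subgraph $J$.

Let $|X|<t$. The set $X$ meets fewer than $t$ of the $D_b$, so the indices $b\in J$ with $D_b\cap X=\emptyset$ induce a connected subgraph of $J$. By the definition of good triples, these $D_b$ all lie in one component $\gamma(X)$ of $S-D_a-X$. Any two such components share some $D_b$, because $J$ has more than $2t$ vertices. Furthermore, $\gamma(X)$ is connected in $S-X$ and meets $\beta(X)$ by $(**)$, so $\gamma(X)\subseteq\beta(X)$.

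Let $H=\gamma(\emptyset)$ and $\mathcal B=\{\gamma(X):|X|<t\}$, so that (i) holds. Let $\mathcal F$ consist of $N$ disjoint 2-deep subgraphs of $D_a$. They avoid $H$, and $(**)$ gives (ii). □

Different applications of Lemma 6 may return different values of $t$, while a tower needs the same number of ports throughout. We resolve this by tracking all sizes at once.

PROOF OF THEOREM 1. For a connected graph $S$, let $h_s(S)$ be the greatest height of an $s$-tower in $S$, or zero if there is none. It is monotone under connected subgraphs, and it is at most $k$ by Lemma 3. Define

$$\Phi(S)=\sum_s s\,h_s(S),$$

where $s$ ranges over the powers of two up to $k$. We prove by induction on the number of vertices that every connected $S_0$ satisfies

$$\Phi(S_0)\ge\frac{\operatorname{td}(S_0)}{28M}.\tag{1}$$

The sum has at most $\log2k$ terms, so (1) implies the theorem.

Start from $S_0$. While the current graph is not stable, replace it by a subgraph that witnesses this. Each replacement more than doubles the gap, and lowers the treedepth by at most $M$ times the old gap. We thus reach a stable graph $S$ with gap $g$ and treedepth $\tau\ge\operatorname{td}(S_0)-Mg$.

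Suppose first that $\tau\le Mg$. Then $S$ has a well-linked set of size at least $g$. This is trivial for $g=1$, and otherwise follows from Lemma 5 applied to $\{\beta(X):|X|<g\}$. Hence there is a tower of height one with $g/2\le s\le g$. Since $\operatorname{td}(S_0)\le2Mg$, inequality (1) follows.

Otherwise, apply Lemma 6. Let $s\ge g/14$ be the largest power of two not exceeding $t$, and keep only the indices $i\le s$. Call the $N$ subgraphs inside each $R_i$ *candidates*. Let $S^*$ be a candidate that minimizes $h_s$, and put $h^*=h_s(S^*)$. We build an $s$-tower of height $h^*+1$ with core $H$ and ports $p_1,\dots,p_s$.

For $j=1,\dots,h^*$ in this order, and for each $i\le s$, take a shortest path in $Q_i\cup R_i$ from $p_i$ to the union of the unused candidates. Such a path exists, because fewer than $sh^*\le N$ candidates have been used. Let $S_{ij}$ be the candidate that it reaches, and mark it as used. Choose an $s$-tower of height $j$ in $S_{ij}$, and extend the path inside $S_{ij}$ to the core of that tower. The result is $P_{ij}$.

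The candidates are disjoint from one another and from $H$, which gives (T1). Each path avoids all candidates that are used later, which gives (T2). Each vertex lies in at most one $Q_i$, one $R_i$ and one candidate, which gives (T3).

Thus $h_s(S_0)\ge h_s(S^*)+1$, and every other term of $\Phi$ is at least as large for $S_0$ as for $S^*$. The induction hypothesis applies to $S^*$, which avoids $H$. Therefore

$$\Phi(S_0)\ge\Phi(S^*)+s\ge\frac{\operatorname{td}(S_0)-2Mg}{28M}+\frac g{14}=\frac{\operatorname{td}(S_0)}{28M}.\qquad\square$$

### 4.2 Size of the CCS

We begin with the upper bound. For two objectives, it is the usual counting argument for sums and maxima [9, 10].

**THEOREM 2.** *If $G$ has $n$ vertices and treedepth $k$, then $K_2(G,q)\le nq^k$, and $K_d(G,q)=O(q^{dk})$ for every fixed $d$.*

PROOF. Take a pseudo tree of depth $k$, and assign each payoff function to the deepest agent in its scope. Given actions $\alpha$ of the proper ancestors of $v$, let $f_{v,\alpha}(\mathbf w)$ be the best scalarized payoff from the subtree of $v$. Then

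$$f_{v,\alpha}=\max_{a_v}\Big(\text{a linear function}+\sum_{v'\text{ child of }v}f_{v',(\alpha,a_v)}\Big),\tag{2}$$

and $u^*$ is the sum of these functions over the roots. Write $|f|$ for the number of linear pieces of $f$. Every piece of a maximum of convex functions comes from one of them, so $|\max_if_i|\le\sum_i|f_i|$.

For $d=2$, we also have $|\sum_if_i|\le\sum_i|f_i|$. By induction, a subtree with $n'$ vertices and depth $j$ contributes at most $n'q^j$ pieces.

For general $d$, we use instead

$$\Big|\sum_if_i\Big|\le\sum_{|I|\le d}\Big|\sum_{i\in I}f_i\Big|.\tag{3}$$

To prove (3), note that a linearity region of the sum is a full-dimensional intersection $\bigcap_iC_i$ of regions of the summands. Take its largest inscribed ball, breaking ties by the lexicographic order of the center. A ball is described by $d$ numbers. In that space, the balls inside $C_i$ form a convex set, and so do the balls strictly preferred to the chosen one. By Helly's theorem, the chosen ball is already the best ball in an intersection of at most $d$ of the $C_i$. That intersection determines the ball, and the ball determines the region. This proves (3).

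Let $F_j$ be the largest number of pieces in a sum of at most $d$ functions $f_{v,\alpha}$ with subtrees of depth at most $j$, and let $F_0=1$. Expanding the summands by (2) and applying (3) gives $F_j\le q^d(dn+1)^dF_{j-1}$. One more application of (3) handles the sum over the roots. □

We can now state the main result.

**THEOREM 3.** *There is an absolute constant $C$ with the following property. Fix a graph $G$ with treedepth $k$, induced width $w$ and maximum degree $\Delta$, and let $L=\log2k$. As $q\to\infty$, we have $K_2(G,q)=\Omega(q^\sigma)$, where*

$$\sigma=\max\left\{\frac{k}{C(\Delta+L^5)L^2},\ \ \frac{\sqrt k}{CL^{7/2}},\ \ \frac{k}{w+1}\right\}.$$

*If $G$ is a forest, then $K_2(G,q)=\Theta(q^k)$.*

PROOF. Theorem 1 gives an $s$-tower of height $h$ with $s\le k$ and $sh=\Omega(k/L^2)$. Lemmas 4 and 1 then give the first term.

The core alone is a tower of height one, which gives the exponent $\Omega(s/L^5)$ regardless of the degree. Lemmas 3, 2 and 1 give the exponent $h$. The larger of these two is at least their geometric mean, which yields the second term.

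For the remaining claims, consider a connected subgraph $S$ with gap $g\ge2$. The components $\beta(X)$ pairwise intersect, and no set of fewer than $g$ vertices meets them all. By the Helly property of subtrees, one bag of a tree decomposition does meet them all, so $g\le w+1$. If $S$ were a tree, a single vertex would meet them all, so every tree has gap 1.

By induction, every connected subgraph $S$ has rank at least $\operatorname{td}(S)/(w+1)$, and the rank of a tree equals its treedepth. Lemmas 2 and 1, together with Theorem 2, complete the proof. □

**COROLLARY 1.** *Fix $G$ with treedepth $k$, and let $d=2$. The CCS can be computed with $O(q^k\log q)$ arithmetic operations and comparisons. In the worst case, any algorithm that lists it needs $\Omega(q^k)$ steps if $G$ is a forest, and $\Omega(q^{k/O(\log^72k)})$ steps if $\Delta=O(\log^52k)$.*

PROOF. Evaluate (2) recursively, representing each function by its sorted list of pieces. An agent at depth $i$ is visited at most $q^{i-1}$ times, and each visit takes the upper envelope of $O(q^{k-i+1})$ lines. The lower bounds count the output. □

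For two objectives, VELS makes a number of VE calls that is linear in the size of the CCS [21]. By Theorem 2, these calls take time $O(q^{k+w+1})$, which is $O(q^{2k})$. On any bounded-degree graph, no method that lists the CCS can improve this exponent by more than a polylogarithmic factor.

### 4.3 Comparison to Earlier Bounds

The closest lower bounds are those of Carstensen [3] and Mulmuley and Shah [18] for layered shortest paths, which correspond to chains, and of Hrubeš and Yehudayoff [10] for complete graphs. Upper bounds under bounded treewidth go back to Fernández-Baca and Slutzki [8]. Michini and Wang [17] give a recent account of bounds with several parameters. In the earlier lower bounds, the graph is chosen together with the payoffs. In Theorem 3, it is given in advance.

Komarath, Pandey and Rahul [14] show that treedepth is the exponent of the monotone formula complexity of homomorphism polynomials. A lower bound on the number of vertices in a planar projection implies a formula lower bound [10], but a formula lower bound does not supply such a projection. Their result therefore gives no lower bound on the CCS.

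The excluded-minor theorems for treedepth [4, 11] produce either large treewidth or a tree of large treedepth. Using these outcomes separately must lose at least a square root. For example, an $a\times2^a$ grid has treedepth of order $a^2$, while its treewidth and the treedepth of its subtrees are $O(a)$. Towers avoid this loss by combining width and depth in one structure.

## 5. DISCUSSION & CONCLUSIONS

We bounded the worst-case size of the CCS on each fixed coordination graph as the action sets grow. With two objectives, the exponent equals the treedepth on forests, and is within a polylogarithmic factor of it on all graphs of bounded degree. The second statement extends to any fixed number of objectives. On these graphs, memory-efficient methods based on tree search, such as those in [22], thus have a nearly optimal worst-case exponent.

Three limitations remain. First, we did not prove a near-linear exponent for arbitrary degree. Theorem 1 holds for all graphs, but Lemma 4 lets an agent add up values from all its neighbors, and this is the only step that uses $\Delta$. Second, we do not know whether the logarithmic factors are necessary. Third, our constants depend on the graph, so the lower bounds do not describe a growing team with a fixed number of actions per agent. They also concern exact coverage and adversarial payoffs, and are consistent with the small coverage sets observed on random instances in [21].
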